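# Dithered Sparsifying Front Ends Protect Arbitrary Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparsifying front end is known to attenuate $\ell_\infty$-bounded attacks by a factor of roughly $K/N$, where $N$ is the data dimension and $K$ is the sparsity level. That guarantee covers linear classifiers with i.i.d. weights, exactly sparse inputs, and attacks too weak to change the support. We remove all three restrictions by adding dither to the front end. For every input, orthonormal basis and classifier, we bound the white box distortion by the sensitivity of the classifier to random, non-adversarial displacements. For $K$-sparse inputs the bound is $O(\epsilon\sigma K\Lambda_{\max})$, where $\epsilon$ is the attack budget, $\sigma$ is that sensitivity, and $\Lambda_{\max}$ bounds the $\ell_1$ norms of the basis vectors. This order cannot be improved in general. It applies to randomly initialized convolutional networks of any depth and width. Randomization is necessary: up to logarithms and the factor $\Lambda_{\max}$, the best deterministic front end has distortion $\epsilon\sigma K^{3/2}$.

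## I. Introduction

Small, carefully chosen input perturbations can change the decisions of deep networks [1], [2]. The effect is already visible for a linear classifier $g(x)=w^Tx$ on $\mathbb R^N$. A perturbation with $\|e\|_\infty\le\epsilon$ can move the output by $\epsilon\|w\|_1$, which is of order $\epsilon\sigma N$ when the weights have typical size $\sigma$.

Gopalakrishnan, Marzi, Cekic, Madhow and Pedarsani [3], building on [4], counter this by keeping only the $K$ largest coefficients of the input in an orthonormal basis $\{\psi_k\}$. Their main white box guarantee [3, Theorem 2] is that the distortion falls to $O(K\operatorname{polylog}N)$ with probability tending to one. It assumes that:

1. the classifier is linear, with bounded, centered, i.i.d. weights;
2. the input is exactly $K$-sparse;
3. the attack cannot change the retained support (the "high SNR" condition);
4. the retained basis vectors satisfy $\|\psi_k\|_1=O(\log N)$ and $\|\psi_k\|_\infty=o(1)$.

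For neural networks, [3] argues through a locally linear approximation and does not prove a distortion bound.

We show that the $K/N$ attenuation needs no linearity, local or otherwise. The only property of the linear model that we keep is

$$\mathbb E\,|g(a)-g(b)|^2\le\sigma^2\|a-b\|_2^2\qquad\text{for each fixed pair }a,b. \tag{1}$$

This is much weaker than being $\sigma$-Lipschitz, since the linear model itself has Lipschitz constant about $\sigma\sqrt N$. It concerns points chosen without looking at $g$, whereas the adversary chooses its point after seeing $g$.

The front end can take that choice away. Suppose the attack moves each of $K$ known coefficients by at most $\epsilon\Lambda_{\max}$. Independent noise of size $\epsilon\Lambda_{\max}\sqrt K$ on these coefficients hides the shift. The classifier then sees an essentially random displacement of length $\epsilon\Lambda_{\max}K$, to which (1) applies.

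The difficulty is that neither the support nor its size is known, and the adversary can influence both. Hard decisions on $K$ borderline coefficients can hand it $2^K$ outputs to choose from. Our front end therefore randomizes the support as well as the values, and it reads the noise level off the attacked input.

### A. Contributions

- We prove a white box bound for every classifier, input and orthonormal basis (Theorem 1). It adapts to the best sparse approximation of the input with no logarithmic loss. Under the assumptions of [3] it gives mean distortion $O(\epsilon\sigma K\log N)$, which is optimal under those assumptions.
- We verify (1) for deep networks with weight sharing and pooling, with no dependence on depth or width (Proposition 3).
- We show that the optimal exponent of $K$ for deterministic front ends is $3/2$ (Theorem 2).
- We extend the defense to overcomplete dictionaries, with no incoherence assumption (Theorem 3).

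The table lists the worst-case mean distortion over classifiers satisfying (1).

| Front end | Inputs | Lower bound | Upper bound |
|---|---|---|---|
| Any | all of $\mathbb R^N$ | $\Omega(\epsilon\sigma N)$ | |
| Top-$K$ rule of [3] | $K$-sparse, $K\ge3$ | $\infty$ | |
| Best deterministic | $K$-sparse | $\Omega(\epsilon\sigma K^{3/2}/\log 2K)$ | $O(\epsilon\sigma\Lambda_{\max}K^{3/2}\log 2K)$ |
| Best randomized | $K$-sparse | $\epsilon\sigma K/3$ | $70\,\epsilon\sigma\Lambda_{\max}K$ |

### B. Notation

Let $\Psi=[\psi_1,\dots,\psi_N]$ be an orthonormal basis, and set

$$\Lambda_k=\|\psi_k\|_1\in[1,\sqrt N],\qquad \Lambda(S)=\sum_{k\in S}\Lambda_k,\qquad\Lambda_{\max}=\max_k\Lambda_k .$$

We write $P_S$ for the orthogonal projection onto the span of $\{\psi_k:k\in S\}$, and $\Sigma_K$ for the set of vectors with at most $K$ nonzero coefficients. Also $t_+=\max(t,0)$ and $t_-=(-t)_+$.

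For probability measures $\mu\ll\nu$, let $I(\mu\|\nu)=\int(d\mu/d\nu)^2d\nu$. This quantity is multiplicative over products. For Gaussians with means $a,b$ and common covariance $s^2\mathrm{Id}$, it equals $\exp(\|a-b\|_2^2/s^2)$. By Cauchy–Schwarz,

$$\int|h|\,d\mu\le\Big(I(\mu\|\nu)\int h^2\,d\nu\Big)^{1/2}. \tag{2}$$

## II. Related Work

### A. Sparse Representations

Besides [3], [4], defenses based on compressive sensing appear in [5]–[7]. Peck and Goossens [7] allow approximate sparsity and general classifiers. These results bound the reconstruction error, so a guarantee on the output requires a classifier that is already robust in the worst case at that radius. We require only an average-case property. The form of our bound follows the oracle inequalities of Donoho and Johnstone [8].

### B. Local Linearity Hypothesis

Approximate linearity of random networks has been used to prove that gradient attacks succeed [9], [10]. In the other direction, De Palma, Kiani and Lloyd [11] bound the distance to the decision boundary at infinite width. Dirksen et al. [12] determine the order of the Lipschitz constants of wide, fully connected Gaussian ReLU networks without biases. These works rely on the weight distribution and do not treat a sparsifying front end. Theorem 1 holds for each individual classifier.

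### C. Defense Techniques

*Randomized defenses.* Hiding an attack under noise and then changing measure, as in (2), is the principle of randomized smoothing [13]–[15]. Against $\ell_\infty$ attacks, input-independent additive noise needs variance $\Omega(\epsilon^2N)$ on most pixels [16], and hence length $\Omega(\epsilon N)$. Denoising afterwards [17] leaves an error of order $\epsilon\sqrt{KN}$ with Gaussian noise, even if the support is known.

The closest work is that of Awasthi et al. [18] and Pfrommer et al. [19], who smooth inside one fixed low-dimensional subspace. For a known support, our argument reduces to this idea. However, no proper subspace contains all $K$-sparse inputs. Retaining coordinates at random according to their size is familiar from private histogram release [20], [21]. To our knowledge, the adaptive bound of Theorem 1 and the separation in Theorem 2 are new.

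*Deterministic rounding.* Our deterministic front end uses the shift-and-round device of Saks and Zhou [22], in the form given by Hoza and Klivans [23]. We analyze it with the Rademacher–Menshov argument. Our lower bound adapts the use of the Brunn–Minkowski inequality by Vander Woude et al. [24], who count the cells of a partition that meet a small ball.

## III. Sparsity Based Defense

### A. Problem Setup

A classifier is any Borel function $g:\mathbb R^N\to\mathbb R$. A front end is a Borel map $F:\mathbb R^N\to\mathbb R^N$, possibly randomized, that does not depend on $g$. The adversary knows $x$, $g$ and the design of $F$. Any randomness in $F$ is drawn after the attack is chosen. The white box distortion is

$$\Delta_{\mathrm W}(g,x)=\sup_{\|e\|_\infty\le\epsilon}\ \mathbb E_F\,\big|g(F(x+e))-g(x)\big| .$$

For deterministic $F$ this is the performance measure of [3]. The classifier is evaluated once and compared with its clean, undefended output. Any damage done by the front end itself is therefore counted.

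An *ensemble of gain $\sigma$* is a jointly measurable random classifier satisfying (1). Linear classifiers with centered i.i.d. weights of variance $\sigma^2$ are an example. For a set $\mathcal X$ of inputs, let

$$\mathcal D(F,\mathcal X)=\sup_{x\in\mathcal X}\ \sup_{\text{ensembles of gain }\sigma}\mathbb E_g\,\Delta_{\mathrm W}(g,x).$$

Expectations of suprema may be read as outer expectations, since all our upper bounds come from measurable majorants.

### B. Dithered Front End Description

For a *level* $A\in\{1,2,4,\dots\}$, define the scales

$$s_k(A)=4\epsilon\sqrt{\Lambda_k\max(A,\Lambda_k)} .$$

For $v\in\mathbb R^N$ and $\gamma>0$, let $\operatorname{lev}(v,\gamma)$ be the least level $A$ such that

$$\Lambda\big(\{k:|v_k|>\gamma\,s_k(A)\}\big)\le A. \tag{3}$$

Every $A\ge N^{3/2}$ satisfies (3). Finally, let $\theta(t)=\min\{\pi/2,\ (|t|-1)_+\}$.

On input $y$, the **dithered front end** acts as follows.

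1. Compute $u=\Psi^Ty$, the level $A=\operatorname{lev}(u,1/2)$, and $s_k=s_k(A)$.
2. Retain each index $k$ independently with probability $\sin^2\theta(u_k/s_k)$.
3. Output $\sum_{k\text{ retained}}(u_k+s_kZ_k)\psi_k$, where the $Z_k$ are independent standard Gaussians.

The front end needs $\epsilon$ but not $K$. It costs two transforms and $O(N\log N)$ further operations.

### C. Dispensing with the High SNR Regime

We measure the complexity of an input by

$$R(x)=\min_{S\subseteq\{1,\dots,N\}}\Big\{\epsilon\Lambda(S)+\|x-P_Sx\|_2\Big\}. \tag{4}$$

If $x$ has support $S$ in the basis $\Psi$, then $R(x)\le\epsilon\Lambda(S)$, however small its nonzero coefficients are.

The adversary may change both the level and the retained set. The following proposition, proved in Appendix A, limits its influence.

**Proposition 1.** *Suppose $R=R(x)\ge\epsilon$. Put $c=\Psi^Tx$ and*

$$A_0=\operatorname{lev}(c,3/4),\qquad A_1=\operatorname{lev}(c,1/4),\qquad J=\{k:|c_k|>\tfrac34s_k(A_0)\}.$$

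*(a) Under every attack with $\|e\|_\infty\le\epsilon$, the chosen level lies in $[A_0,A_1]$, and no index outside $J$ is retained.*

*(b) $\Lambda(J)\le A_0\le A_1\le2R/\epsilon$.*

*(c) $\|x-P_Jx\|_2^2\le18R^2$.*

In particular, the output is at least as sparse as the clean input.

## IV. Analysis for Linear Classifiers

Linear classifiers set the benchmark. The next bound is a standard optimal recovery argument (compare [25]), and its proof is in Appendix A.

**Proposition 2.** *Let $V$ be a $K$-dimensional subspace, $Q=V\cap[-\epsilon,\epsilon]^N$, and $g(y)=w^Ty$ with $w\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Every front end, randomized or not, satisfies*

$$\sup_{x\in V}\mathbb E\,\Delta_{\mathrm W}(g,x)\ \ge\ \mathbb E\max_{h\in Q}w^Th\ \ge\ \epsilon\sigma K/3 .$$

*Suppose also that $V$ is spanned by $\{\psi_k:k\in S\}$, that each of these vectors has constant magnitude on its support, and that each pixel lies in at most $m$ of their supports. Then the middle term is at least $\sqrt{2/\pi}\,\epsilon\sigma\Lambda(S)/m$.*

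Three cases are useful.

- For $V=\mathbb R^N$, no front end improves on the undefended order $\epsilon\sigma N$.
- For the one-dimensional Haar basis, $m\le1+\log_2N$ for every $S$.
- A block Hadamard basis with block length $B=\Theta(\log^2N)$ meets the basis assumptions of [3]. Taking one vector from each of $K\le N/B$ blocks gives $m=1$, and hence the lower bound $\Omega(\epsilon\sigma K\log N)$.

## V. Analysis for Arbitrary Classifiers

### A. Impact of Adversarial Perturbation

**Theorem 1.** *Let $F$ be the dithered front end, for any orthonormal basis and any $\epsilon>0$. For each $x\ne0$ there is an explicit probability distribution $\Pi_x$ on pairs of distinct points, not depending on the classifier, such that every classifier $g$ satisfies*

$$\Delta_{\mathrm W}(g,x)\le70\,R(x)\,\sigma_x(g),\qquad\text{where}\quad\sigma_x(g)^2=\mathbb E_{(a,b)\sim\Pi_x}\frac{|g(a)-g(b)|^2}{\|a-b\|_2^2}.$$

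*For $x=0$ the distortion is zero.*

Thus the best attack is controlled by the slope of $g$ along chords drawn without reference to $g$.

*Proof.* Write $R=R(x)$. Suppose first that $R<\epsilon$. Since $\Lambda_k\ge1$, the minimizer in (4) is empty, so $\|x\|_2=R<\epsilon$. Every attack then gives $|u_k|\le2\epsilon\Lambda_k<s_k$, and the output is $0$. This settles $x=0$. For $x\neq0$, take $\Pi_x$ to be the point mass at $(x,0)$.

Now let $R\ge\epsilon$. An input coefficient $u$ at scale $s$ produces an output coefficient with law

$$\mu_{u,s}=\cos^2\theta(u/s)\,\delta_0+\sin^2\theta(u/s)\,\mathcal N(u,s^2).$$

We use the following lemma, proved in Appendix A.

**Lemma 1.** *Let $c\in\mathbb R$, $s>0$ and $0<\eta\le1/4$. There is a probability measure $\nu$ such that $\int(t-c)^2d\nu(t)\le9s^2$ and $I(\mu_{u,s}\|\nu)\le\exp(17\eta^2)$ for all $u$ with $|u-c|\le\eta s$.*

Take $c,A_0,A_1,J$ from Proposition 1 and put $z=P_Jx$. Fix a level $A\in[A_0,A_1]$. For $k\in J$ we have $\Lambda_k\le\Lambda(J)\le A$, so $s_k(A)=4\epsilon\sqrt{A\Lambda_k}$. Set

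$$\eta_k=\frac{\epsilon\Lambda_k}{s_k(A)}=\frac14\sqrt{\frac{\Lambda_k}{A}},\qquad\text{so that}\qquad\sum_{k\in J}\eta_k^2\le\frac1{16}.$$

Let $\nu_A$ be the law of $\sum_{k\in J}T_k\psi_k$, where the $T_k$ are independent and have the laws given by Lemma 1 for $(c_k,s_k(A),\eta_k)$. Then

$$\int\|a-z\|_2^2\,d\nu_A(a)\le9\sum_{k\in J}s_k(A)^2\le144\,\epsilon^2AA_0. \tag{5}$$

Consider any attack $e$, and let $A$ be the level it produces. By Proposition 1(a), $A\in[A_0,A_1]$ and the output coefficients outside $J$ vanish. Those in $J$ are independent with laws $\mu_{u_k,s_k(A)}$, and $|u_k-c_k|\le\epsilon\Lambda_k=\eta_ks_k(A)$. The law $\mu$ of $F(x+e)$ therefore satisfies $I(\mu\|\nu_A)\le\exp(17/16)<3$. By (2),

$$\mathbb E_F|g(F(x+e))-g(x)|\le|g(x)-g(z)|+\Big(3\int|g(a)-g(z)|^2d\nu_A(a)\Big)^{1/2}. \tag{6}$$

The right side depends on the attack only through $A$. Define a finite measure on pairs by

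$$\tau=\delta_{(x,z)}+\sum_{A_0\le A\le A_1}\nu_A\otimes\delta_z ,$$

where the sum runs over levels. Since $(\alpha+\sqrt3\beta)^2\le4(\alpha^2+\beta^2)$, inequality (6) gives

$$\Delta_{\mathrm W}(g,x)^2\le4\int|g(a)-g(b)|^2\,d\tau(a,b).$$

The levels in the sum add up to at most $2A_1$. By (5) and Proposition 1(b), (c),

$$H:=\int\|a-b\|_2^2\,d\tau\le18R^2+288\,\epsilon^2A_0A_1\le1170R^2 .$$

Also $H>0$, because either $z\ne x$, or $J\neq\emptyset$ and $\nu_{A_0}$ has a Gaussian part. Put $d\Pi_x=\|a-b\|_2^2\,d\tau/H$. Then

$$\Delta_{\mathrm W}(g,x)^2\le4H\sigma_x(g)^2\le4680\,R^2\sigma_x(g)^2,$$

and $4680<70^2$. ∎

### B. Ensemble Averaged Performance

**Corollary 1.** *For every ensemble of gain $\sigma$, every $x\in\mathbb R^N$ and every index set $S$, the dithered front end satisfies*

$$\big(\mathbb E\,\Delta_{\mathrm W}(g,x)^2\big)^{1/2}\le70\,\sigma\Big(\epsilon\sum_{k\in S}\|\psi_k\|_1+\|x-P_Sx\|_2\Big).$$

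*In particular, $\mathcal D(F,\Sigma_K)\le70\,\epsilon\sigma\Lambda_{\max}K$.*

*Proof.* Since $\Pi_x$ does not depend on $g$, Tonelli's theorem and (1) give $\mathbb E\,\sigma_x(g)^2\le\sigma^2$. ∎

To compare with [3, Theorem 2], let $x$ be $K$-sparse with $\|\psi_k\|_1=O(\log N)$ on its support. The mean distortion is then $O(\epsilon\sigma K\log N)$, matching the block Hadamard lower bound of Section IV. By Markov's inequality, the realized distortion of any attack is $O(\epsilon\sigma K\log^2N)$ with probability at least $1-1/\log N$ over the classifier and the dither.

This is the conclusion of [3], obtained without linearity, independent weights, high SNR or a condition on $\|\psi_k\|_\infty$. For the Haar basis, Section IV also shows that the bound is within $O(\log N)$ of optimal on every support, even against front ends that know the support.

### C. Neural Networks

Condition (1) follows from the second moment calculation behind He initialization [26].

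**Proposition 3.** *Let $g(y)=v^Th(y)$, where $\mathbb E\,vv^T\preceq\sigma^2\mathrm{Id}$ and $h$ is a composition of any number of layers. Assume that $v$ and the layers are independent, and that each layer is one of the following:*

- *a fixed 1-Lipschitz map;*
- *a map $t\mapsto(Wt+\beta)_+$, where $\mathbb E\,W^TW\preceq2\,\mathrm{Id}$ and each row of $[W\ \beta]$ has the same law as its negative.*

*Then $g$ has gain $\sigma$.*

*Proof.* For real $p,q$ we have $(p_+-q_+)^2+(p_--q_-)^2\le(p-q)^2$. Let $p,q$ be the pre-activations of one unit at two fixed inputs $t,t'$. By symmetry, the two terms on the left have equal means. Summing over units gives

$$\mathbb E\|(Wt+\beta)_+-(Wt'+\beta)_+\|_2^2\le\tfrac12\mathbb E\|W(t-t')\|_2^2\le\|t-t'\|_2^2 .$$

Conditioning layer by layer yields $\mathbb E\|h(a)-h(b)\|_2^2\le\|a-b\|_2^2$. Averaging over $v$ gives (1). ∎

The rows of $W$ need not be independent. A zero-padded convolution with $C$ output channels and $d$ spatial taps qualifies if its filter entries are i.i.d. symmetric with variance $2/(Cd)$. Subsampling and non-overlapping max or average pooling are 1-Lipschitz. Corollary 1 therefore covers such networks at every depth and width, however many ReLUs the attack flips.

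### D. Deterministic Front Ends

A deterministic front end lets the adversary select any point of the set $\{F(x+e):\|e\|_\infty\le\epsilon\}$. The next lemma gives the cost of this freedom.

**Lemma 2.** *If that set contains $n\ge2$ points at mutual Euclidean distance at least $\delta$, then some ensemble of gain $\sigma$ has $\mathbb E\,\Delta_{\mathrm W}(g,x)\ge\sigma\delta\sqrt n/4$.*

*Proof.* Call the points $t_i$, and let $\phi_i(y)=(\delta/2-\|y-t_i\|_2)_+$. At most one $\phi_i$ is nonzero at any point. We claim that

$$\sum_i|\phi_i(a)-\phi_i(b)|\le\|a-b\|_2 .$$

This is clear if only one index contributes. Otherwise $\phi_i(a)>0$ and $\phi_j(b)>0$ for some $i\ne j$, and the sum equals $\delta-\|a-t_i\|_2-\|b-t_j\|_2\le\|a-b\|_2$.

It follows that $g=\sigma\sqrt n\,\phi_i$, with $i$ uniformly random, has gain $\sigma$. At least $n-1$ indices have $\phi_i(x)=0$. For each of them, steering the output to $t_i$ gives distortion $\sigma\sqrt n\,\delta/2$. ∎

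For the top-$K$ rule at high SNR, the reachable set contains a $K$-dimensional ball of radius $\epsilon$. We may then take $n\ge(\epsilon/\delta)^K$. Letting $\delta\to0$ shows that $\mathcal D(F,\Sigma_K)=\infty$ for $K\ge3$. Other deterministic rules do much better, but none reaches order $K$.

**Theorem 2.** *For every orthonormal basis and $1\le K\le N$,*

$$\frac{\epsilon\sigma K^{3/2}}{120\log(7K)}\ \le\ \inf_{F\ \mathrm{deterministic}}\mathcal D(F,\Sigma_K)\ \le\ 3\epsilon\sigma\Lambda_{\max}(K+2)\sqrt K\,(2+\log_2K).$$

*The lower bound holds even if the inputs lie in one known $K$-dimensional subspace.*

The proof is in Appendix A. Thus, once $K$ grows faster than every power of $\log N$, a distortion of $O(\epsilon\sigma K\operatorname{polylog}N)$ for all ensembles of gain $\sigma$ requires randomization.

### E. Overcomplete Dictionaries

The authors of [3] suggest overcomplete representations as a next step. Consider any dictionary of $M\ge K$ vectors, each with at most $B$ nonzero pixels. Let $\mathcal X$ be the set of linear combinations of at most $K$ of them. Put $n=\min(N,2KB)$ and $s=2\epsilon\sqrt n$.

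The front end finds a point $\tilde x\in\mathcal X$ nearest to its input in $\ell_\infty$. It outputs $\pi(\tilde x+sG)$, where $G\sim\mathcal N(0,\mathrm{Id})$ and $\pi$ is a Euclidean nearest-point map onto $\mathcal X$. Ties are broken measurably.

**Theorem 3.** *This front end satisfies $\mathcal D(F,\mathcal X)\le20\,\epsilon\sigma\sqrt{nK\log(3M/K)}$.*

The distortion is thus $O(\epsilon\sigma K\operatorname{polylog}N)$ when $B$ is polylogarithmic and $M$ is polynomial in $N$.

*Proof.* Fix $x\in\mathcal X$. Under any attack, $\tilde x-x$ has at most $n$ nonzero entries, each at most $2\epsilon$ in magnitude. Hence $\|\tilde x-x\|_2\le s$. Apply (2) with $\nu=\mathcal N(x,s^2\mathrm{Id})$, for which $I\le\exp(1)<3$. Together with (1), this gives

$$\mathbb E\,\Delta_{\mathrm W}^2\le3\sigma^2\,\mathbb E\|h\|_2^2,\qquad h=\pi(x+sG)-x .$$

The inequality $\|h-sG\|_2\le\|sG\|_2$ implies $\|h\|_2^2\le2s\,G^Th$. The vector $h$ lies in one of $\binom MK$ fixed subspaces, each spanned by $x$ and $K$ dictionary vectors. So $\|h\|_2^2\le4s^2Y$, where $Y$ is a maximum of $\binom MK$ chi-squared variables with at most $K+1$ degrees of freedom. By Jensen's inequality,

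$$\mathbb EY\le4\log\mathbb E\exp(Y/4)\le4\log\Big(\tbinom MK2^{(K+1)/2}\Big)\le8K\log(3M/K).$$

Therefore $\mathbb E\Delta_{\mathrm W}^2\le384\,\epsilon^2\sigma^2nK\log(3M/K)$. ∎

### F. Multiclass Classification

The proof of Theorem 1 uses only the triangle inequality on outputs. It therefore applies to vectors of logits under any norm, and to labels under the discrete metric. For labels, (6) is a certificate. If $R(x)\ge\epsilon$ and $g(z)=g(x)$, then no attack changes the label with probability exceeding

$$\max_{A_0\le A\le A_1}\sqrt{3\,\nu_A\{a:g(a)\ne g(x)\}} .$$

Given $x$, each $\nu_A$ can be sampled directly.

## VI. Conclusions

With dither, the attenuation found in [3] for linear classifiers extends to every classifier with the same average sensitivity, at any SNR and for approximately sparse inputs. Without randomization, the optimal exponent of $K$ rises from $1$ to $3/2$.

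The dithered front end needs the attack budget and fresh randomness. It also perturbs clean inputs, although this is included in the bound. For a trained network, Theorem 1 reduces robustness to the size of $\sigma_x(g)$, but it does not show that training keeps this quantity small. The constants are not optimized, and we report no experiments. Closing the logarithmic gap in Theorem 2 and making the front end of Theorem 3 efficient remain open.

## Appendix A: Proofs of Theorems

In a $K$-dimensional subspace $V\subseteq\mathbb R^N$, write $|\cdot|$ for volume. The volume $v_K$ of the unit ball satisfies $v_K^{1/K}\le4.2/\sqrt K$. We use three classical results.

- **Vaaler's theorem** [27]: $|V\cap[-\epsilon,\epsilon]^N|\ge(2\epsilon)^K$.
- **Brunn–Minkowski** [28]: $|E+Q|^{1/K}\ge|E|^{1/K}+|Q|^{1/K}$ when $E$, $Q$ and $E+Q$ are nonempty, bounded and measurable.
- **Urysohn's inequality** [28]: for a convex body $Q\subset V$ and a standard Gaussian $G$ in $V$, $\mathbb E\max_{h\in Q}G^Th\ge(|Q|/v_K)^{1/K}\,\mathbb E\|G\|_2$.

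### A. Levels and Supports: Proof of Proposition 1

Let $u=\Psi^T(x+e)$. At every level $A$, Hölder's inequality gives $|u_k-c_k|\le\epsilon\Lambda_k\le s_k(A)/4$. Hence

$$\{k:|c_k|>\tfrac34s_k(A)\}\subseteq\{k:|u_k|>\tfrac12s_k(A)\}\subseteq\{k:|c_k|>\tfrac14s_k(A)\}.$$

A level that satisfies (3) for a larger set also satisfies it for a smaller one. So the chosen level $A$ obeys $A_0\le A\le A_1$. If $k\notin J$, then $|u_k|\le s_k(A_0)\le s_k(A)$, and $k$ is retained with probability zero. This proves (a).

The bound $\Lambda(J)\le A_0$ holds by the definition of $A_0$. Let $S$ attain the minimum in (4), and put $r=\|x-P_Sx\|_2$. Since $R\ge\epsilon$, there is a level $A$ with $R/\epsilon\le A<2R/\epsilon$. If $|c_k|>s_k(A)/4$, then $\Lambda_k<c_k^2/(\epsilon^2A)$. Using this for $k\notin S$, together with $r\le\epsilon A$, we get

$$\Lambda\big(\{k:|c_k|>\tfrac14s_k(A)\}\big)\le\Lambda(S)+\frac{r^2}{\epsilon^2A}\le\Lambda(S)+\frac r\epsilon=\frac R\epsilon\le A.$$

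Thus $A_1\le A$, which proves (b).

For $k\in S\setminus J$, both $A_0$ and $\Lambda_k$ are at most $2R/\epsilon$. Therefore $c_k^2\le9\epsilon^2\Lambda_k\max(A_0,\Lambda_k)\le18\epsilon\Lambda_kR$. It follows that

$$\|x-P_Jx\|_2^2\le r^2+18\epsilon\Lambda(S)R\le18R^2,$$

which proves (c). ∎

### B. One Coefficient: Proof of Lemma 1

By scaling, assume $s=1$. If $|c|\ge3$, then $|u|\ge11/4>1+\pi/2$, so $\mu_{u,1}=\mathcal N(u,1)$. In this case $\nu=\mathcal N(c,1)$ works.

If $|c|<3$, let $\vartheta$ be the point of $[\eta,\pi/2-\eta]$ nearest to $\theta(c)$. Put $q=\sin^2\vartheta$ and

$$\nu=(1-q)\delta_0+q\,\mathcal N(c,1).$$

Then $\int(t-c)^2d\nu=(1-q)c^2+q\le9$.

Write $\theta=\theta(u)$ and $p=\sin^2\theta$. The number $\theta$ lies in $[0,\pi/2]$ and within $\eta$ of $\theta(c)$, so $|\theta-\vartheta|\le\eta$. Also $\sin2\vartheta\ge\sin2\eta\ge\eta$. Hence

$$|p-q|=|\sin(\theta-\vartheta)\sin(\theta+\vartheta)|\le\eta(\sin2\vartheta+\eta)\le2\eta\sin2\vartheta=4\eta\sqrt{q(1-q)} .$$

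The atom and the Gaussian part are mutually singular, so

$$I(\mu_{u,1}\|\nu)=\frac{(1-p)^2}{1-q}+\frac{p^2}{q}\exp\big((u-c)^2\big)\le\exp(\eta^2)\Big(1+\frac{(p-q)^2}{q(1-q)}\Big)\le\exp(17\eta^2).\qquad∎$$

### C. Linear Classifiers: Proof of Proposition 2

Assume the supremum is finite. Taking $e=0$ and averaging over $w$ shows that $\mathbb E_F\|F(x)-x\|_2$ is bounded on $V$. So $b(x)=\mathbb E_FF(x)-x$ is a bounded Borel function on $V$.

Let $h=h(w)$ maximize $w^Th$ over $Q$. Averaging the attacks $h$ and $-h$ gives

$$\Delta_{\mathrm W}(g,x)\ge w^Th+\tfrac12w^T\big(b(x+h)-b(x-h)\big).$$

Take the expectation over $w$, and then average the right side over $x$ in a ball of $V$ whose radius tends to infinity. Since $b$ is bounded, the average of $b(x+h)-b(x-h)$ tends to zero uniformly in $h\in Q$. This proves the first inequality.

Urysohn's inequality, Vaaler's theorem and $\mathbb E\|G\|_2\ge\sqrt{2K/\pi}$ give

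$$\mathbb E\max_{h\in Q}w^Th\ge\sigma\cdot\frac{2\epsilon\sqrt K}{4.2}\cdot\sqrt{\frac{2K}\pi}\ge\frac{\epsilon\sigma K}3 .$$

For the last claim, the nonzero entries of $\Lambda_k\psi_k$ equal $\pm1$. So $h=(\epsilon/m)\sum_{k\in S}\operatorname{sgn}(\psi_k^Tw)\Lambda_k\psi_k$ lies in $Q$, and $\mathbb E\,w^Th=\sqrt{2/\pi}\,\epsilon\sigma\Lambda(S)/m$. ∎

### D. Deterministic Front Ends: Upper Bound in Theorem 2

Put $\delta=\epsilon\Lambda_{\max}$ and $s=3\delta(K+2)$. For $j=1,\dots,K+1$, define the quantizer

$$q_j(t)=s\lfloor(t+3\delta j)/s\rfloor ,$$

which jumps on the set $B_j=s\mathbb Z-3\delta j$. These sets are at distance at least $3\delta$ from each other and from $0$, and $q_j(0)=0$.

Given $u=\Psi^Ty$, call $j$ *clear* if every $u_k$ is at distance more than $\delta$ from $B_j$. The front end outputs $\sum_kq_j(u_k)\psi_k$ for the first clear $j$, and outputs $0$ if there is none.

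Let $x\in\Sigma_K$, $c=\Psi^Tx$ and $y=x+e$, so that $|u_k-c_k|\le\delta$. An index with $c_k=0$ rules out no $j$. Every other index rules out at most one. So a clear $j$ exists, and for it $q_j(u_k)=q_j(c_k)$ for all $k$. Whatever the attack, the output is therefore one of the points

$$z_j=\sum_kq_j(c_k)\psi_k,\qquad j=1,\dots,K+1 .$$

We have $\|z_1-x\|_2\le s\sqrt K$. As $j$ increases, only the coefficients on the support of $x$ change. Each changes at most once, and by exactly $s$. Making these changes one at a time gives points $y_0=z_1,y_1,\dots,y_m$ with $m\le K$. They include every $z_j$ and satisfy $\|y_a-y_b\|_2^2=s^2|a-b|$.

Each interval $[0,a]$ with integer $a\le m$ splits into dyadic intervals of distinct lengths $2^l\le K$. For a fixed $l$, there are at most $m/2^l$ such intervals in $[0,m]$, so (1) gives

$$\mathbb E\max_i\big|g(y_{(i+1)2^l})-g(y_{i2^l})\big|\le\Big(\frac m{2^l}\,\sigma^2s^22^l\Big)^{1/2}\le\sigma s\sqrt K .$$

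Sum over the at most $1+\log_2K$ values of $l$, and add $\mathbb E|g(y_0)-g(x)|\le\sigma s\sqrt K$. The result is $\mathbb E\Delta_{\mathrm W}\le\sigma s\sqrt K(2+\log_2K)$. ∎

### E. Deterministic Front Ends: Lower Bound in Theorem 2

Let $V$ be a $K$-dimensional subspace, and let $F$ be deterministic with $\mathcal D(F,V)<\sigma D<\infty$. Let $f:V\to V$ be $F$ followed by orthogonal projection onto $V$. Put $Q=V\cap(-\epsilon,\epsilon)^N$. The map $f$ has two properties.

1. For $y\in V$, $\|f(y)-y\|_2\le D$. To see this, use $e=0$ and the fixed classifier $\sigma\|\cdot-y\|_2$, which has gain $\sigma$.
2. For $x\in V$, the set $f(x+Q)$ is covered by at most $16K^2$ balls of radius $D/K$. Indeed, by Lemma 2, a $(D/K)$-separated subset of $F(x+Q)$ has at most $16K^2$ points. Take a maximal one and project it onto $V$.

Let $\Omega$ be a ball in $V$, and write $\mathcal B(z,D)$ for the open ball in $V$ with center $z$ and radius $D$. We compute the volume of the open set

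$$U=\bigcup_{y\in\Omega}(y+Q)\times\mathcal B(f(y),D)\ \subset V\times V$$

in two ways.

First fix the second coordinate $z$. The section of $U$ is $E_z+Q$, where $E_z=\{y\in\Omega:\|f(y)-z\|_2<D\}$. By property 1, $E_z\subseteq\mathcal B(z,2D)$, so $|E_z|^{1/K}\le8.4D/\sqrt K$. Brunn–Minkowski and Vaaler's theorem give

$$|E_z+Q|\ge|E_z|\Big(1+\frac{\epsilon\sqrt K}{4.2D}\Big)^K .$$

By Tonelli's theorem, $\int|E_z|\,dz=|\Omega|v_KD^K$. Hence

$$|U|\ge|\Omega|\,v_KD^K\Big(1+\frac{\epsilon\sqrt K}{4.2D}\Big)^K .$$

Next fix the first coordinate $x$. The section is empty unless $x\in\Omega+Q$. Since $Q=-Q$, the section lies within distance $D$ of $f(x+Q)$. Property 2 gives

$$|U|\le|\Omega+Q|\cdot16K^2\,v_KD^K(1+1/K)^K\le48K^2\,|\Omega+Q|\,v_KD^K .$$

Let the radius of $\Omega$ tend to infinity, so that $|\Omega+Q|/|\Omega|\to1$. Then

$$\frac{\epsilon\sqrt K}{4.2D}\le\exp(t)-1,\qquad t=\frac{\log(48K^2)}K .$$

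We have $t\le4$, and $\exp(t)-1\le14t$ on $[0,4]$. Since $\log(48K^2)\le2\log(7K)$, it follows that

$$D\ge\frac{\epsilon K^{3/2}}{120\log(7K)} .$$

Let $\sigma D$ decrease to $\mathcal D(F,V)$. Taking $V$ to be the span of any $K$ basis vectors gives the bound for $\Sigma_K$. ∎
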